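# CUTTING-PLANE METHODS WITHOUT AN OBJECTIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

## Subproblem Size and Exact Rate for Strongly Monotone Variational Inequalities

### ABSTRACT

Topkis's cutting-plane scheme is studied for variational inequalities in $E^n$ whose mapping is $\mu$-strongly monotone and $L$-Lipschitz. For continuously differentiable mappings and $n\ge3$, subproblems of bounded size suffice for all feasible sets and all limiting cutting-plane functions if and only if the mapping satisfies the Frobenius integrability condition. When it does not, there is a single instance on which accuracy $\varepsilon$ requires order $\log(1/\varepsilon)$ simultaneous cuts, whatever the dropping rule. A rule attaining this order is given.

For $\mu<L$ and cuts whose depth is at least a fixed fraction of the distance to the feasible set, the rule can be tuned to keep $O(n\log k\log\log k)$ cuts and give an error of order $k^{-\arcsin(\mu/L)/\pi}$ at step $k$. No better dimension-independent rate holds for the scheme, even if every cut is deepest and none is dropped.

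---

Let $S\subseteq T$ be nonempty closed convex subsets of $E^n$, let $F$ map $E^n$ into itself, and write
$$b(x,y)=F(x)\cdot(y-x).$$
A point $x$ *solves the problem on* a convex set $C$ if $x\in C$ and $b(x,y)\ge0$ for all $y\in C$. We seek the solution $\bar x$ on $S$. Concave maximization is the case in which $-F$ is a gradient. Saddle-point and equilibrium problems generally give mappings which are not gradients.

The scheme of Topkis [16] carries over directly. Start with $T_0=E^n$. At step $k$, the set $T_k$ is described by a finite list of closed half-spaces containing $S$, called *cuts*.

1. Find the solution $x_k$ on $T\cap T_k$. If $x_k\in S$, then $x_k=\bar x$ and the process ends.
2. Obtain a cut $H_k$ which excludes $x_k$.
3. Keep some of the cuts of $T_k$, with intersection $S_k$, in such a way that $x_k$ is still the solution on $T\cap S_k$. Put $T_{k+1}=S_k\cap H_k$.

Any sequence produced in this way is a *run*, and a run which ends is counted as convergent. Let $d(x)$ be the distance from $x$ to $S$, and let $\delta_k=\operatorname{dist}(x_k,H_k)$ be the *depth* of $H_k$. Then $\delta_k\le d(x_k)$ and $\delta_k\le|x_{k+1}-x_k|$. The *deepest cut* is the one with $\delta_k=d(x_k)$.

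An assignment of a cut $H(x)$ to each $x\in T\setminus S$ is a *limiting cutting-plane function* if $\operatorname{dist}(x,H(x))$ cannot tend to zero along a sequence converging to a point outside $S$. This is the definition in [16], expressed with unit normals. When such a function is given, it is understood that $H_k=H(x_k)$.

For a uniformly concave objective and a limiting cutting-plane function, Topkis proved that every run converges, so that $n+1$ cuts are enough. With strong concavity and a Slater point he obtained $|x_k-\bar x|=O(k^{-1/2})$ for a class of cuts including Kelley's [11]. Both proofs use the monotonicity of the objective values, and a variational inequality has no objective. Section 1 determines for which smooth mappings his convergence theorem survives, and shows that for all others no bound on the number of cuts will do. Section 2 shows that logarithmically many cuts always suffice, and finds the exponent which replaces $1/2$.

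Throughout, $F=\Phi-\nabla f$, where $f$ is concave and differentiable on $E^n$ and, for some $0<\mu\le L$,
$$(\Phi(x)-\Phi(y))\cdot(x-y)\ge\mu|x-y|^2,\qquad|\Phi(x)-\Phi(y)|\le L|x-y|.\tag{1}$$
The main case is $f=0$. Allowing $f$ means that a gradient term does not count toward $L$. For example, maximizing a differentiable strongly concave function on $E^n$ corresponds to $\Phi(x)=\mu x$ and $L=\mu$.

Since $F$ is continuous and strongly monotone, the problem has exactly one solution on each nonempty closed convex set [4, Theorem 2.3.3]. Put
$$\kappa=L/\mu,\qquad D=|F(\bar x)|/\mu,$$
$$g(x)=\Phi(x)-\Phi(\bar x),\qquad\varphi(x)=f(x)-f(\bar x)+\Phi(\bar x)\cdot(\bar x-x).$$
Concavity of $f$ gives
$$b(x,y)\le\varphi(x)-\varphi(y)+g(x)\cdot(y-x).\tag{2}$$

**Lemma 1:**

In any run,
$$\mu|x_k-\bar x|^2\le\varphi(x_k)\le\mu D\,d(x_k)\le\mu D^2,\tag{3}$$
and
$$\varphi(x_k)\le3\kappa^2\varphi(x_i)\quad\text{whenever } b(x_i,x_k)\ge0.\tag{4}$$
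Moreover, an affine function which is nonnegative on $T\cap T_k$ is nonnegative on the intersection of $T$ with at most $n$ of the cuts of $T_k$.

**Proof:**

Since $b(x_k,\bar x)\ge0$, (2) gives $\varphi(x_k)\ge g(x_k)\cdot(x_k-\bar x)\ge\mu|x_k-\bar x|^2$. If $y$ is the point of $S$ nearest to $x_k$, then concavity and $b(\bar x,y)\ge0$ give
$$\varphi(x_k)\le F(\bar x)\cdot(\bar x-x_k)\le F(\bar x)\cdot(y-x_k)\le\mu D\,d(x_k).$$
As $d(x_k)\le|x_k-\bar x|$, these two bounds imply $|x_k-\bar x|\le D$, and (3) follows.

If $b(x_i,x_k)\ge0$, then by (2) and (3),
$$\varphi(x_k)\le\varphi(x_i)+g(x_i)\cdot(x_k-\bar x)\le\varphi(x_i)+\kappa\sqrt{\varphi(x_i)\varphi(x_k)}.$$
The last term is at most $\frac12\kappa^2\varphi(x_i)+\frac12\varphi(x_k)$, which gives (4).

For the final assertion, let $\ell$ be the function. The convex set $T\cap\{\ell<0\}$ and the cuts have no common point. By Helly's theorem, at most $n+1$ of these sets already have no common point. The first set must be among them, because all cuts contain $S$. //

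## 1. CONDITIONS FOR CONVERGENCE WITH BOUNDED SUBPROBLEMS

In this section $f=0$ and $F$ is continuously differentiable. Directly from (1),
$$b(x,y)+b(y,x)\le-\mu|x-y|^2,\tag{5}$$
$$|b(p,y)-b(p,x)-b(x,y)|\le L|x-p|\,|y-x|.\tag{6}$$
When $F(p)\ne0$, let $A(p)$ be the half-space $\{y:b(p,y)\ge0\}$. The solution on $A(p)$ is $p$.

A small example shows what can go wrong. In $E^3$, let $F$ be the linear mapping which takes the unit vectors $e_1,e_2,e_3$ to $(1,2,-2)$, $(-2,1,2)$, $(2,-2,1)$. Its symmetric part is the identity. Let $S=A(e_1)\cap A(e_2)\cap A(e_3)$, so that $\bar x=(1,1,1)$. With indices modulo 3, the point $e_i$ violates only $A(e_{i+1})$ and is interior to $A(e_{i-1})$. Adding the violated constraint and dropping the inactive one therefore cycles through $e_1,e_2,e_3$. Keeping one more cut repairs this example, but Theorem 5 will place such cycles inside one another.

Call $F$ *integrable* if
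$$e'\cdot F'(z)e=e\cdot F'(z)e'\quad\text{whenever }F(z)\ne0\text{ and }e,e'\perp F(z).$$
This is the Frobenius condition for the equation $F\cdot dx=0$. The next proof uses it to recover an objective function, as is done in consumer theory [10].

**Theorem 2:**

If $n\ge3$, $F$ is integrable, and $H$ is a limiting cutting-plane function, then every run converges to $\bar x$.

**Proof:**

Let $o$ be the zero of $F$. Write $x\ne o$ as $o+e^sv$ with $|v|=1$. Then $F\cdot dx=0$ becomes
$$ds=-\frac{F\cdot dv}{F\cdot v}.$$
By (1), the coefficient on the right is continuously differentiable and has norm at most $\kappa$. The Frobenius theorem [9, Chapter VI] gives a unique local solution through each point, continuously differentiable jointly in $v$ and the initial value, with positive derivative in the latter. The bound on the coefficient allows continuation along every smooth path on the sphere. The continuation is single-valued because the sphere is simply connected.

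Fix a unit vector $v_0$, and let $s(v,t)$ be the solution with $s(v_0,t)=t$. Then $|s(v,t)-t|\le\pi\kappa$. Hence
$$U(o+e^{s(v,t)}v)=e^t,\qquad U(o)=0$$
defines a continuous function on $E^n$. Away from $o$, its gradient is a positive multiple of $F$.

Suppose $b(x,y)\ge0$ and $y\ne x$. Strong monotonicity gives $F(x+t(y-x))\cdot(y-x)>0$ for $t>0$, and so $U(y)>U(x)$.

In an infinite run, $b(x_k,x_{k+1})\ge0$, and the iterates are bounded by (3). Thus $U(x_k)$ converges. Any limit point $(x,y)$ of the pairs $(x_k,x_{k+1})$ has $b(x,y)\ge0$ and $U(x)=U(y)$, so $x=y$. Consequently $\delta_k\to0$. The limiting property gives $d(x_k)\to0$, and (3) completes the proof. //

For the converse we use the neighborhoods
$$Q(p,r)=\{x:|x-p|\le r,\ |b(p,x)|\le Lr^2\}.$$
Put $\Lambda=2\kappa+6$.

**Lemma 3:**

(i) If $q\in Q(p,r)$, then $Q(q,s)\subseteq Q(p,r+s)$.

(ii) If $|p-q|\le r$, $s\le r$, $x\in Q(p,s)$ and $y\in Q(q,s)$, then $|b(x,y)-b(p,q)|\le6Lrs$.

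(iii) If $0<3Lr\le|F(p)|$ and $P$ is a nonempty finite subset of $Q(p,r)$, then $\bigcap_{q\in P}A(q)$ is nonempty and the solution on it lies in $Q(p,\Lambda r)$.

**Proof:**

For $x\in Q(q,s)$, (6) gives $|b(p,x)|\le L(r^2+s^2+rs)$, which proves (i).

For (ii), use (6) to compare $b(p,y)$ first with $b(p,q)+b(q,y)$ and then with $b(p,x)+b(x,y)$. The difference in question is at most $2Ls^2+Lrs+Ls(r+2s)\le6Lrs$.

For (iii), let $y=p+3Lr^2F(p)/|F(p)|^2$. Then $|y-p|\le r$ and $b(p,y)=3Lr^2$. By (6), $0\le b(q,y)\le6Lr^2$ for all $q\in P$, so $y$ is in the intersection.

Let $x$ be the solution. If $b(q,x)>0$ for all $q\in P$, then $x$ is an interior point and $F(x)=0$, contradicting (5). Choose $q\in P$ with $b(q,x)=0$. By (5), $b(x,y)\ge0$, and (6),
$$\mu|x-y|^2\le-b(y,x)\le b(q,y)+L|y-q|\,|x-y|\le6Lr^2+2Lr|x-y|.$$
Hence $|x-y|\le(2\kappa+3)r$. It follows that $x\in Q(q,(2\kappa+5)r)$, and (i) applies. //

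**Lemma 4:**

Suppose the integrability condition fails at $z$. Then there are an integer $m\ge3$ and numbers $\gamma,r_0>0$ with the following property. Whenever $|p-z|\le r_0$ and $0<r\le r_0$, there are points $q_1,\dots,q_m\in Q(p,r/2)$, at mutual distances at least $\gamma r$, such that
$$b(q_i,q_{i+1})\ge\gamma r^2\quad\text{for all }i\text{ modulo }m.$$

**Proof:**

Write $F'(z)=\Sigma+K$, with $\Sigma$ symmetric and $K$ skew. The matrix $\Sigma$ is positive definite. By hypothesis there are vectors $e,e'\perp F(z)$, orthonormal with respect to $\Sigma$, with $\lambda=e'\cdot Ke>0$. Put $\tau=2\pi/m$ and $y_i=(\cos i\tau)e+(\sin i\tau)e'$. Then
$$(y_{i+1}-y_i)\cdot F'(z)y_i=\cos\tau-1+\lambda\sin\tau.$$
Fix $m$ large enough to make this positive.

Let $y_i(p)$ be the orthogonal projection of $y_i$ on $F(p)^\perp$. Set $q_i=p+cr\,y_i(p)$, where $c=1/(2\max_i|y_i|)$. Then $b(p,q_i)=0$ and $q_i\in Q(p,r/2)$. Also
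$$b(q_i,q_{i+1})=(F(q_i)-F(p))\cdot(q_{i+1}-q_i).$$
As $(p,r)\to(z,0)$, this expression divided by $c^2r^2$ tends to the positive number above. For $i\ne j$, the ratio $|q_i-q_j|/r$ tends to $c|y_i-y_j|>0$. //

The instance in the next theorem depends neither on $M$ nor on the dropping rule. The rule may therefore be randomized, or may know the whole instance in advance.

**Theorem 5:**

Suppose $F$ is not integrable, and let $T=E^n$. There are a closed ball $S$, constants $c,\nu>0$, and a limiting cutting-plane function satisfying
$$\operatorname{dist}(x,H(x))\ge c\min\{1,d(x)\}^\nu\tag{7}$$
such that the following holds in every run, for all $k,M\ge1$. If none of $T_1,\dots,T_k$ has more than $M$ cuts, then
$$|x_k-\bar x|\ge d(x_k)\ge c\,4^{-M}.$$

**Proof:**

Take $z,m,\gamma,r_0$ from Lemma 4, and let
$$S=\{y:b(z,y)\ge L|y-z|^2\}.$$
This is a ball of positive radius, and $\bar x=z$.

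*The regions.* For each $j\ge1$ take a complete $m$-ary tree of height $j$. Each node $v$ will receive a center $p_v$, a radius $r_v$, and a region $R_v=Q(p_v,\Lambda r_v)$.

Let $s_j=2^{-j}\min\{r_0,|F(z)|/(20L)\}$. The root of tree $j$, which we denote by $j$, has
$$p_j=z-Ls_j^2F(z)/|F(z)|^2,\qquad r_j=s_j/(20\Lambda).$$
Then $|p_j-z|\le s_j/20$. By (6), every $x\in R_j$ satisfies
$$|x-z|\le s_j/10,\qquad|b(z,x)+Ls_j^2|\le Ls_j^2/100.\tag{8}$$
In particular, $|F(z)|/2\le|F(x)|\le2|F(z)|$ on these regions. We claim that
$$b(x,y)\ge Ls_j^2/2\quad\text{for }x\in R_j,\quad y\in S\cup R_{j+1}\cup R_{j+2}\cup\cdots.\tag{9}$$
Indeed, (6) and (8) give
$$b(x,y)\ge b(z,y)+0.98Ls_j^2-Ls_j|y-z|/10.$$
If $y\in S$, the first and last terms on the right sum to at least $-Ls_j^2/400$. If $y$ is in a later root region, they sum to at least $-0.26Ls_j^2$. This proves (9). Since $b(x,x)=0$, the root regions are disjoint from each other and from $S$.

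Choose $\rho>0$ with $\Lambda\rho\le1/2$, $2\Lambda\rho<\gamma$ and $6L\Lambda\rho\le\gamma/2$. Give the children of a node $v$ the radius $\rho r_v$ and the centers supplied by Lemma 4 for $(p_v,r_v)$. Their regions are disjoint, and they lie in $Q(p_v,r_v)$ by Lemma 3(i). Thus all centers stay in the root regions, and Lemmas 3(iii) and 4 apply at every node.

For a child $w$ of $v$, let $w^+$ be the next child in cyclic order. Lemma 3(ii) gives
$$b(x,y)\ge\gamma r_v^2/2\quad\text{for }x\in R_w,\ y\in R_{w^+}.\tag{10}$$
For a root $j$, put $j^+=j+1$.

*The cuts.* A cut *belongs to* $v$ if it is $A(p_w)$ for a leaf $w$ of the subtree rooted at $v$. All such half-spaces contain $S$ by (9), and distinct leaves give distinct half-spaces. Let $C(v)$ be the cut of the leaf reached from $v$ by always passing to the first child. The *cell* of $v$ is $R_v$ with the regions of its children removed.

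Define $H(x)=C(v^+)$ on the cell of $v$. The starting point $x_0$ is the zero of $F$ and lies in no region. Put $H(x_0)=C(1)$, which excludes $x_0$ by (5). At every other point outside $S$, use the deepest cut.

Let $x$ be in a cell of tree $j$, and let $H(x)=A(p)$. By (5), (9) and (10), the depth $-b(p,x)/|F(p)|$ is at least a constant times $(\rho/2)^{2j}$. Also $d(x)\le s_j$. Hence (7) holds with $\nu=2\log_2(2/\rho)$ and a suitable $c$. In particular, $H$ is limiting.

*The runs.* Say that a run *enters* $v$ at step $k$ if $T_k$ consists of $C(v)$ together with cuts which contain $R_v$ and do not belong to $v$. In that case let $k'\ge k$ be the first step at which the iterate is in the cell of $v$, with $k'=\infty$ if there is none. We prove two statements.

(a) $x_i\in R_v$ for all steps $k\le i\le k'$, and $H_i$ belongs to $v$ for $k\le i<k'$.

(b) If $v$ has height $h$ and $k'<\infty$, then one of $T_k,\dots,T_{k'}$ has at least $h+1$ cuts belonging to $v$.

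If $v$ is a leaf, then $x_k=p_v$, so $k'=k$ and both statements hold.

For any other $v$, prove (a) by induction on $i$. At least one cut of $T_i$ belongs to $v$, namely $C(v)$ if $i=k$ and $H_{i-1}$ otherwise. The cuts not belonging to $v$ contain $R_v$. By Lemma 3(iii), the solution for the cuts belonging to $v$ alone lies in $R_v$. It therefore satisfies the remaining cuts and equals $x_i$. If $i<k'$, then $x_i$ is in the cell of a proper descendant of $v$, so $H_i$ belongs to $v$.

Prove (b) by induction on $h$. At step $k$ the run also enters the first child of $v$. Suppose more generally that it enters a child $w$ at a step $i\in[k,k']$. By (a), it stays in $R_w$ until it reaches the cell of $w$. Since $x_{k'}\notin R_w$, it reaches that cell at a first step $i'<k'$. There are two cases.

- Some cut of $T_{i'}$ belongs to $v$ but not to $w$. The cuts $H_i,\dots,H_{i'-1}$ all belong to $w$, so this cut was present in each of $T_i,\dots,T_{i'}$. One of these lists also has $h$ cuts belonging to $w$, and (b) follows.
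- There is no such cut. Then every cut of $T_{i'}$ contains $R_{w^+}$, either by (10) or because it contains $R_v$, and none belongs to $w^+$. The run enters $w^+$ at step $i'+1\le k'$.

The second case cannot recur indefinitely because $k'$ is finite. This proves (b).

Every run enters root 1 at step 1. By (9), it enters root $j+1$ immediately after reaching the cell of root $j$. By (b), it cannot reach the cell of root $M$ without using $M+1$ cuts. Under the hypothesis of the theorem, therefore, $x_k\in R_j$ for some $j\le M$. Since $S\subseteq A(z)$, (8) gives $d(x_k)\ge0.99Ls_M^2/|F(z)|$. //

**Corollary 6:**

Let $n\ge3$, and let $F$ be continuously differentiable, strongly monotone and Lipschitz. The following are equivalent.

(i) $F$ is integrable.

(ii) For all $S$, $T$ and limiting $H$, every run converges to $\bar x$.

(iii) For all $S$, $T$ and limiting $H$, some run with a bounded number of cuts converges to $\bar x$.

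If $F$ is affine, these hold exactly when its matrix is symmetric.

**Proof:**

Theorem 2 shows that (i) implies (ii). Applying the last part of Lemma 1 to $b(x_k,\cdot)$ gives a run with at most $n+1$ cuts, so (ii) implies (iii). Theorem 5 shows that (iii) implies (i).

An affine $F$ with symmetric matrix is clearly integrable. If the matrix has skew part $K\ne0$, choose $e,e'$ with $e'\cdot Ke\ne0$. Since $F$ is onto and $n\ge3$, some nonzero value $F(z)$ is orthogonal to both. //

## 2. A DROPPING RULE AND ITS CONVERGENCE RATE

Return to the general assumption $F=\Phi-\nabla f$, with no differentiability required of $\Phi$. Suppose $\mu<L$, and put
$$\beta=\arcsin(\mu/L),\qquad\alpha=2\beta/\pi\in(0,1).$$

Step 3 of the scheme preserves the single inequality $b(x_k,\cdot)\ge0$. The following rule also preserves discounted sums of the earlier inequalities, on a geometric sequence of time scales. It has a parameter $\eta\in[0,\alpha/2]$.

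Stage $j\ge0$ consists of the steps $N\le k<2N$, where $N=2^j$. In this stage let
$$\eta_j=\max\Big\{\eta,\frac{\alpha}{j+2}\Big\},\qquad h=\min\Big\{1,\frac{\pi^2}{\ln(4/\eta_j)}\Big\},\qquad R=\Big\lceil\frac{1+\ln N}{h}\Big\rceil,$$
$$a_r=e^{-rh},\qquad q_r=\frac{1-a_r}{1+a_r}.$$
Let $i(k)$ be the first index minimizing $\delta_i$ over $i\le k$.

**The rule.** At step $k\ge1$, keep enough cuts that $b(x_{i(k)},\cdot)$ and the affine functions
$$\ell_{k,r}(y)=\sum_{i=N}^kq_r^{\,k-i}\,b(x_i,y),\qquad r=0,\dots,R,\tag{11}$$
are all nonnegative on $T\cap S_k$.

Here $q_0=0$ and $0^0=1$, so $r=0$ is the original requirement of step 3.

**Lemma 7:**

The rule can be obeyed with at most $n(R+2)+1$ cuts in $T_{k+1}$. For fixed $\kappa$ and $\eta$, this number is $O(n\log k)$ if $\eta>0$, and $O(n\log k\log\log k)$ if $\eta=0$. A run which drops nothing also obeys the rule.

**Proof:**

We have $i(k)\in\{k,i(k-1)\}$. Also $\ell_{N,r}=b(x_N,\cdot)$, and $\ell_{k,r}=q_r\ell_{k-1,r}+b(x_k,\cdot)$ for $k>N$. Since $T_k\subseteq S_{k-1}$, induction shows that all $R+2$ functions are nonnegative on $T\cap T_k$. By Lemma 1, each is kept nonnegative by at most $n$ cuts. //

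**Theorem 8:**

There is a constant $C$, depending only on $\kappa$, such that every run obeying the rule has the following properties at every step $k\ge1$.

(i) For arbitrary cuts,
$$\min_{i<k}\delta_i\le CD\,k^{-(\alpha-\eta)/2}.$$
If the cuts come from a limiting cutting-plane function, the run converges to $\bar x$.

(ii) If $0<\theta\le1$ and $\delta_i\ge\theta d(x_i)$ for all $i$, then
$$|x_k-\bar x|\le\frac{CD}{\theta}\,k^{-(\alpha-\eta)/2},\qquad\min_{i<k}d(x_i)\le\frac{CD}{\theta^2}\,k^{-(\alpha-\eta)}.$$

The cuts of [16, Theorem 9] satisfy the hypothesis of (ii), with $\theta=\varepsilon G(t)/(Kb)$ in the notation used there. For $\eta=0$, the first bound in (ii) has order $k^{-\arcsin(\mu/L)/\pi}$. Its exponent tends to Topkis's value $1/2$ as $L/\mu\to1$.

**Proof:**

Below, $C_1,C_2$ depend only on $\kappa$. Consider a completed stage $j$. Put $z_l=x_{N+l}$ for $0\le l\le N$, and $z_l=\bar x$ for all other integers $l$. Write
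$$u_l=z_l-\bar x,\qquad g_l=g(z_l),\qquad\varphi_l=\varphi(z_l).$$

Take the weights $w_1,w_2,\dots$ and $w_\infty$ of Lemma 12 in Section 3. The sequence $w_t$ is a nonnegative combination of the sequences $q_r^{t-1}$. Since $x_{N+p}\in T\cap S_{N+p-1}$, the rule gives
$$\sum_{l=0}^{p-1}w_{p-l}\,b(z_l,z_p)\ge0\qquad(1\le p\le N).$$
Also $b(z_l,\bar x)\ge0$. Adding these inequalities yields
$$\sum_{l=0}^N\Big[w_\infty b(z_l,\bar x)+\sum_{t\ge1}w_t\,b(z_l,z_{l+t})\Big]\ge0.$$
Apply (2) to each term and collect the coefficients of $\varphi_l$. With $W_l=w_\infty+\sum_{t>l}w_t$, the result is
$$\sum_lg_l\cdot\Big[w_\infty u_l+\sum_{t\ge1}w_t(u_l-u_{l+t})\Big]\le\sum_{l=0}^NW_l\varphi_l.\tag{12}$$

By Lemmas 11 and 12, the left side is at least $(\mu/2000)\sum_l|u_{l+1}-u_l|^2$, and $\sum_{l=0}^NW_l$ is at most a constant times $N^{1-\alpha+\eta_j}$. Let $\varepsilon_j=\min\{\delta_i:i<2^j\}$ and $s=\alpha-\eta$. Each of the $N$ steps of the stage has length at least $\varepsilon_{j+1}$, and $N^{\eta_j}\le2N^\eta$. Hence
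$$\varepsilon_{j+1}^2\le C_12^{-js}\max_{N\le k\le2N}\varphi(x_k)/\mu.\tag{13}$$

By (3), $\varepsilon_0\le D$ and $\varphi(x_k)\le\mu D^2$. This proves the bound in (i).

The rule also ensures $b(x_{i(k-1)},x_k)\ge0$; for $k=1$ this holds because $x_1\in T$. Thus (3) and (4) give
$$\varphi(x_k)\le3\kappa^2\mu D\,d(x_{i(k-1)}).\tag{14}$$
In an infinite run, $\delta_{i(k)}\to0$ and the iterates are bounded. For a limiting cutting-plane function it follows that $d(x_{i(k)})\to0$. Then (14) and (3) give $x_k\to\bar x$.

Under the hypothesis of (ii), (14) yields
$$\varphi(x_k)\le3\kappa^2\mu D\varepsilon_j/\theta\qquad(k\ge2^j).\tag{15}$$
Substituting in (13) gives $\varepsilon_{j+1}^2\le B2^{-js}\varepsilon_j$, where $B=C_2D/\theta$ and we may take $C_2\ge1$. The numbers $y_j=2^{js}\varepsilon_j/B$ then satisfy $y_0\le1$ and $y_{j+1}^2\le4y_j$. Therefore $\varepsilon_j\le4B2^{-js}$.

For $2^j\le k<2^{j+1}$, the first bound in (ii) now follows from (15) and (3). The second follows from $d(x_i)\le\delta_i/\theta$. //

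If combinations of cuts are permitted as constraints, the $R+2$ inequalities of the rule can be imposed directly. The same proof applies, and the factor $n$ in Lemma 7 disappears.

**Corollary 9:**

On the instance of Theorem 5, the least $M$ for which some run reaches a point within $\varepsilon$ of $\bar x$, using at most $M$ cuts at a time, is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

**Proof:**

Theorem 5 gives the lower bound. For the upper bound use the rule with $\eta=\alpha/2$. By Theorem 8(i), (7), (14) and (3), the error is bounded by a constant times a negative power of $k$. Lemma 7 bounds the number of cuts by $O(\log k)$. //

It remains to show that the exponent $\alpha$ cannot be improved.

**Theorem 10:**

Let $\mu<L$. There is $c>0$, depending only on $\kappa$, with the following property. For each $k\ge1$ there is a problem in $E^{2k+1}$, with $f=0$, an affine $\Phi$ satisfying (1), polyhedral $S$ and $T$, and $D>0$, on which every run with deepest cuts has
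$$|x_k-\bar x|\ge cD\,k^{-\alpha/2},\qquad\min_{i<k}d(x_i)\ge cD\,k^{-\alpha}.$$
This includes the run which keeps all cuts.

**Proof:**

Scaling $F$ changes neither the runs nor $D$, so take $\mu=1$. Let $N=2k$.

Write $(1-z)^{1-\alpha}=\sum_{t\ge0}m_tz^t$. For real sequences $u,v$ supported on $\{0,\dots,N-1\}$, define
$$B(u,v)=\sum_l\sum_{t\ge0}m_tu_{l+t}v_l=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{\mathrm i\omega})^{1-\alpha}\,\hat u(\omega)\overline{\hat v(\omega)}\,d\omega,$$
where $\hat u(\omega)=\sum_lu_le^{-\mathrm il\omega}$. For $\omega\ne0$, the multiplier in the integral is nonzero and its argument is at most $\pi/2-\beta$ in absolute value. Hence the symmetric part of $B$ is an inner product, and we use it to identify the space with $E^N$. By the Cauchy–Schwarz inequality, the skew part is at most $(\cot\beta)|u||v|$.

Thus $B(u,v)=Ju\cdot v$, where $J=I+K$, $K$ is skew, and $\|K\|\le\cot\beta$. It follows that $Ju\cdot u=|u|^2$ and $|Ju|\le\kappa|u|$.

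For $0\le j\le N$, let $y_j$ be the sequence whose first $j$ entries are 1 and whose other entries are 0. For $l\le j$, the definition of $B$ gives
$$Jy_l\cdot(y_j-y_l)=0,\qquad|y_j-y_l|^2=p_{j-l},$$
where $\sum_tp_tz^t=z(1-z)^{-1-\alpha}$. These binomial coefficients satisfy
$$p_0=0,\qquad p_1=1,\qquad0<p_{t+1}-p_t\le\alpha\ \ (t\ge1),\qquad p_t\sim t^\alpha/\Gamma(1+\alpha).$$

Choose $\lambda>2\kappa$ and $\varepsilon>0$ by
$$\frac{\lambda^2-4\kappa^2}{\lambda^2+4\kappa^2}=\frac{1+\alpha}2,\qquad\lambda\varepsilon p_N=\frac{1-\alpha}2.$$
On $E^1\times E^N$ define
$$F(s,y)=(1+s,Jy),\qquad T=\{s\ge0\},\qquad\xi_j=(0,\varepsilon y_j).$$
For $l\le j$ we have $b(\xi_l,\xi_j)=0$ and $b(\xi_j,\xi_l)=-\varepsilon^2p_{j-l}$. Put
$$G_l(x)=b(\xi_{l+1},x)-(1-\lambda\varepsilon)\,b(\xi_l,x)\qquad(0\le l<N),\tag{16}$$
and let $S=\{x\in T:G_l(x)\ge0\text{ for all }l\}$. For $l\ge j$,
$$G_l(\xi_j)=-\varepsilon^2\big(p_{l-j+1}-p_{l-j}+\lambda\varepsilon p_{l-j}\big).$$
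Therefore
$$G_l(\xi_j)=0\ \ (l<j),\qquad G_j(\xi_j)=-\varepsilon^2,\qquad G_l(\xi_j)\ge-\tfrac{1+\alpha}2\varepsilon^2\ \ (l>j).\tag{17}$$

The gradient of $G_l$ is $n_l=\varepsilon(\lambda,v_l)$, where $v_l=J(y_{l+1}-y_l+\lambda\varepsilon y_l)$ has norm at most $2\kappa$. By the choice of $\lambda$,
$$n_l\cdot n_j\ge\tfrac{1+\alpha}2|n_j|^2.$$
Projecting $\xi_j$ on $\{G_j\ge0\}$ thus increases every $G_l$ by at least $\frac{1+\alpha}2\varepsilon^2$, and it also increases $s$. By (17), the projection lies in $S$. So for $j<N$ the deepest cut at $\xi_j$ is $\{G_j\ge0\}$, and
$$d(\xi_j)=\varepsilon^2/|n_j|\ge\varepsilon/(2\lambda).$$

Since $b(\xi_0,(s,y))=s$, every run starts at $\xi_0$. Suppose its iterates through step $j<N$ are $\xi_0,\dots,\xi_j$. Step 3 keeps $b(\xi_j,\cdot)$ nonnegative on $T\cap S_j$. By (16), $b(\xi_{j+1},\cdot)$ is then nonnegative on $T\cap T_{j+1}$, and by (17) this set contains $\xi_{j+1}$. Hence $x_j=\xi_j$ for all $j\le N$, and $\bar x=\xi_N$.

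Finally, $1\le D\le2$ and $|x_k-\bar x|=\varepsilon\sqrt{p_k}$, while $\varepsilon$ has exact order $k^{-\alpha}$. //

## 3. TWO ANALYTIC LEMMAS

The left side of (12) has a symmetric part, which is positive by monotonicity, and a skew part. The first lemma shows that the skew part is dominated when the Fourier transform of the weights lies in a sector of half-angle $\beta$. The second constructs such weights with tails of order about $l^{-\alpha}$.

**Lemma 11:**

Let $w_\infty\ge0$, let $w_1,w_2,\dots$ be nonnegative and summable, and put
$$\psi(\omega)=w_\infty+\sum_{t\ge1}w_t(1-e^{\mathrm it\omega}).$$
Suppose $0<c\le w_1$ and, for all $\omega$,
$$|\operatorname{Im}\psi(\omega)|\le(\tan\beta)\big[\operatorname{Re}\psi(\omega)-c(1-\cos\omega)\big].\tag{18}$$
If $(u_l)$ is a finitely supported two-sided sequence in $E^n$ and $g_l=g(\bar x+u_l)$, then
$$\sum_lg_l\cdot\Big[w_\infty u_l+\sum_{t\ge1}w_t(u_l-u_{l+t})\Big]\ge\frac{c\mu}2\sum_l|u_{l+1}-u_l|^2.$$

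**Proof:**

Let $w_1'=w_1-c$, and $w_t'=w_t$ for $t>1$. Define
$$\mathcal E(g,u)=w_\infty\sum_lg_l\cdot u_l+\frac12\sum_{t,l}w_t'(g_{l+t}-g_l)\cdot(u_{l+t}-u_l).$$
All the weights are nonnegative, so (1) may be applied term by term. This gives
$$\mathcal E(g,u)\ge\mu\,\mathcal E(u,u)\ge0,\qquad\mathcal E(g,g)\le L^2\mathcal E(u,u).$$

Let $\chi\ge0$ be the bracketed expression in (18), let $X=\hat u\cdot\overline{\hat g}$, and let $\int$ denote the mean over $[-\pi,\pi]$. Parseval's identity gives $\mathcal E(g,u)=\int\chi\operatorname{Re}X$. By the triangle inequality in the plane and the Cauchy–Schwarz inequality,
$$\Big(\int\chi\operatorname{Re}X\Big)^2+\Big(\int\chi|\operatorname{Im}X|\Big)^2\le\Big(\int\chi|X|\Big)^2\le\mathcal E(u,u)\,\mathcal E(g,g)\le\kappa^2\mathcal E(g,u)^2.$$
Since $\kappa^2-1=\cot^2\beta$, this and (18) imply
$$\Big|\int\operatorname{Im}\psi\,\operatorname{Im}X\Big|\le\mathcal E(g,u).$$

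By Parseval's identity again, the sum in the lemma equals
$$\mathcal E(g,u)-\int\operatorname{Im}\psi\,\operatorname{Im}X+\frac c2\sum_l(g_{l+1}-g_l)\cdot(u_{l+1}-u_l).$$
The first two terms together are nonnegative, and (1) bounds the third. //

**Lemma 12:**

With the notation of stage $j$ and $\sigma=\alpha-\eta_j$, set
$$w_t=h\sum_{r=0}^R\frac{a_r^\sigma(1-q_r)}{1+a_r}\,q_r^{t-1},\qquad w_\infty=h\sum_{r>R}a_r^\sigma.$$
These weights satisfy the hypotheses of Lemma 11 with $c=1/1000$. For a constant $C$ depending only on $\kappa$, the tails $W_l=w_\infty+\sum_{t>l}w_t$ satisfy
$$\sum_{l=0}^NW_l\le CN^{1-\sigma}.$$

**Proof:**

Note that $1-q_r=2a_r/(1+a_r)$. The terms with $0\le rh\le1$ give $w_1\ge e^{-2}/2>c$. Since $e^{-2}/N\le a_R\le1/N$, summing geometric series gives
$$w_\infty\le\frac{N^{-\sigma}}\sigma,\qquad\sum_ttw_t=\frac h2\sum_{r=0}^Ra_r^{\sigma-1}\le\frac{(e^2N)^{1-\sigma}}{1-\sigma}.$$
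The sum of the tails is at most $(N+1)w_\infty+\sum_ttw_t$. The stated bound follows because $\alpha/2\le\sigma\le\alpha<1$.

By symmetry and continuity, it suffices to verify (18) for $0<\omega<\pi$. Put $y=\tan(\omega/2)$ and $\tau=\tan\beta$. Summing over $t$ gives
$$\psi(\omega)=w_\infty+h\sum_{r=0}^Ra_r^\sigma\,\frac{y^2-\mathrm ia_ry}{a_r^2+y^2}.$$
Define
$$V(a)=\frac{a^\sigma y(\tau y-a)}{a^2+y^2}.$$
As $V(a)\le\tau a^\sigma$,
$$\tau\operatorname{Re}\psi-|\operatorname{Im}\psi|\ge h\sum_{r\ge0}V(a_r).\tag{19}$$

We first show that the corresponding sum over all integers $r$ is nonnegative. For $0<p<2$, the function $P_p(s)=e^{ps}/(1+e^{2s})$ is smooth, decays exponentially with all its derivatives, and has transform
$$\int_{-\infty}^\infty P_p(s)e^{\mathrm i\xi s}\,ds=\frac{\pi}{2\sin(\pi(p+\mathrm i\xi)/2)}.$$
Poisson summation therefore gives, for every real $s$ and $0<h\le1$,
$$\Big|h\sum_{r\in\mathbb Z}P_p(s-rh)-\frac\pi{2\sin(\pi p/2)}\Big|\le\sum_{m\ge1}\frac\pi{\sinh(\pi^2m/h)}\le7e^{-\pi^2/h}.$$

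Now $V(ye^s)=y^\sigma[\tau P_\sigma(s)-P_{\sigma+1}(s)]$. With $\beta'=\pi\sigma/2$, it follows that
$$y^{-\sigma}h\sum_{r\in\mathbb Z}V(a_r)\ge\frac{\pi\sin(\beta-\beta')}{2\cos\beta\,\sin\beta'\cos\beta'}-7(1+\tau)e^{-\pi^2/h}\ge\frac{\pi\eta_j-10e^{-\pi^2/h}}{\cos\beta}\ge0.\tag{20}$$
Here we used $\sin(\pi\eta_j/2)\ge\eta_j$ and $4e^{-\pi^2/h}\le\eta_j$.

Any closed interval of length 2 contains at least $1/h$ multiples of $h$. There are two cases.

- If $\tau y\ge1$, all terms on the right of (19) are nonnegative. Those with $1\le rh\le3$ have $V(a_r)\ge\frac12e^{-3}\tau y^2/(1+y^2)$.
- If $\tau y<1$, all terms with $r<0$ are negative. By (20), the right side of (19) is at least $h\sum_{r<0}|V(a_r)|$. The terms with $-3\le rh\le-1$ have $|V(a_r)|\ge e^{-6}y/(1+y^2)\ge e^{-6}\tau y^2/(1+y^2)$.

In both cases the right side of (19) is at least
$$\frac{e^{-6}\tau y^2}{1+y^2}=\tfrac12e^{-6}\tau(1-\cos\omega).$$
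Since $\frac12e^{-6}>1/1000$, this proves (18). //

## 4. RELATED WORK

For optimization, the arithmetic rate is due to Levitin and Polyak [13] and Topkis [16]. Eaves and Zangwill [3] allow cuts to be dropped after sufficient progress. Zhou, Gupta and Udell [18] analyze a version with $n+1$ cuts for strongly convex composite objectives. All of these arguments use an objective function.

For variational inequalities, convergence of outer approximations is studied by Burachik, Lopes and Svaiter [2]. Column dropping in the corresponding inner approximation method is studied by Lawphongpanich and Hearn [12]. The possibility of cycling in the absence of an objective is familiar from violator spaces [7]. We know of no earlier determination of the required subproblem size, or of the exact rate even for nested sets.

The closest precedent known to us for the estimate (13) is Feischl's theorem [5] on linear Galerkin methods with nested subspaces. It bounds the sum of $N$ squared steps by $O(N^{1-\delta})$, for some $\delta>0$, using triangular factorizations.

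Several tools used here come from other subjects. The relation between integrability and the absence of cycles is classical in consumer theory [10]. The count in Theorem 5 is a form of the tree pebbling argument [15]. Convolution weights are used with monotone nonlinearities by Zames and Falb [17], and (18) is a sector condition of the kind used for nonsymmetric Dirichlet forms [14]. Approximating a power kernel by exponentials through the trapezoidal rule is standard [1].

The lower bounds concern the scheme stated at the outset. They do not apply to methods which take a projection step instead of solving each subproblem [6,8]. Theorem 10 uses a dimension growing with $k$. Theorem 5 counts original cuts rather than combinations of them, and its cuts satisfy (7) rather than the hypothesis of Theorem 8(ii). Whether bounded subproblems suffice when $n$, $\kappa$ and the depth ratio $\theta$ are all fixed is not settled here.
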